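# Calibrated Rankings Can Reveal Reviewers: Order-Optimal Attack and Defense with One Review per Paper

Claude

*Autonomous unpublished manuscript*

## Abstract

A conference that corrects scores for strict and lenient reviewers lets its output depend on who reviewed what. Ding, Kamath, Wang and Shah determined the resulting tradeoff between accuracy and anonymity for two papers. We determine it, up to constant factors, for a conference that publishes a ranking of $n$ papers.

In our model, qualities are Gaussian, and each paper receives one public real-valued score from one of $m\le n$ reviewers. The miscalibration functions are known, and are drawn from a population satisfying boundedness and smoothness conditions. If an expected fraction $\kappa$ of pairs may be misordered, the smallest achievable fraction of papers whose reviewer an adversary can name is

$$\Theta\left(\frac{1}{1+m\kappa+\min\{m^2\kappa^2,\ m/\sqrt n\}}\right).$$

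In particular, the exact calibrated ranking exposes the reviewers of a constant fraction of the papers. The lower bound is an efficient attack on every ranking strategy, under independent as well as one-to-one assignments. The upper bound uses independent assignments, and its main ingredient is a decoy assignment generated from one secret shift. Strategies that only perturb the calibrated scores achieve at best $\Theta(1/(1+m\kappa))$, which can be worse by a factor of order $n^{1/4}$.

## 1 Introduction

Reviewers use a rating scale in different ways, so a score says something about the reviewer as well as the paper. Calibration removes the reviewer's contribution before papers are compared. Ding, Kamath, Wang and Shah [1] observed that this correction threatens anonymity: when raw scores are public, the way the outcome departs from them is evidence about who gave them. They found the optimal tradeoff for two papers and two reviewers, and left larger conferences open.

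With two papers, choosing the better one is the same as ranking them. We study the ranking problem for $n$ papers, which arises whenever evaluation ends in an ordered list. As in [1], each paper has one public real-valued score and the miscalibration functions are known. Two new questions arise at this scale.

**Question #1: How much does a calibrated ranking reveal?** Suppose there are $n$ reviewers, each of whom adds a known offset to a paper's quality. An adversary who learns the quality can subtract it from the score and look up the offset. Neighboring offsets are about $1/n$ apart, whereas a paper's rank determines its quality only to about $1/\sqrt n$, the sampling error of a quantile. This appears to leave $\sqrt n$ suspects.

For most papers it leaves only a constant number. The quantile error is nearly the same for papers of nearby rank. The adversary can find this error by shifting the estimated qualities of those papers together until the implied offsets line up with those of actual reviewers.

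**Question #2: What is the cheapest way to stop the leak?** The obvious remedy is to add noise to the calibrated scores. Noise that moves each paper by about $L$ positions hides its reviewer among about $L$ others.

For $L\le n^{1/4}$, the same loss of accuracy can hide the reviewer among $L^2$ others. Replace each paper's reviewer by one roughly $L^2$ places further along the order from lenient to strict. This can be arranged so that all calibrated scores move by nearly the same amount, and a common shift does not change a ranking. What remains is the fluctuation of a sum of $L^2$ random gaps, which amounts to about $L$ positions.

We prove these statements for nonlinear miscalibration with random offsets, under the assumptions of Section 3. Our contributions are as follows.

- **The Pareto frontier.** We determine it up to constant factors for all $m\le n$ and all error levels (Theorem 4.1).
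- **An attack on every strategy.** The attack needs only a bound on the conference's error. Against the exact ranking, it narrows the reviewer to a list of constant size for 99% of the papers (Theorem 4.2).
- **A defense that improves on noise.** Under independent assignments, the better of a decoy strategy and noise addition matches the attack (Theorem 4.3). Perturbing the calibrated scores cannot do so on its own.
- **An attack with several reviews.** For additive miscalibration, the exact ranking reveals almost all review panels if each paper has $o(n/\log n)$ plausible panels and these overlap little between papers (Proposition 4.4).

## 2 Related Work

The closest work is [1]. We take from it the open-review model, the known miscalibration functions, the maximum a posteriori (MAP) adversary, and the idea of calibrating under a wrong assignment. With two papers there is only one wrong assignment. Our defense specifies which of exponentially many to use.

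Calibration without a privacy constraint is studied in [2, 3, 4, 5], among others. Other work on reviewer privacy concerns released statistics [6], released similarity data [7], and review text [8]. We are not aware of published work on what a calibrated ranking of many papers reveals about the assignment.

Estimating values from their order and a known distribution is a standard attack on order-revealing encryption [9, 10, 11], and adding noise before revealing the order has been proposed as a defense [12]. The quantile estimate from which our attack starts is an attack of this kind. We go below its precision by using the finite set of values that each paper's score allows.

The refinement resembles tracking a random walk through noisy images. Kim and Lamacraft [13] give numerical and heuristic evidence that such tracking is possible in one dimension at every signal strength. Our observations differ from theirs in two ways: they are dependent through the common reviewer pool, and an opponent who knows the truth may perturb them. Planted geometric matching [14] and uncoupled isotonic regression [15] also concern hidden correspondences, under different observation models.

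## 3 Problem Formulation and Preliminaries

Table 1 collects the notation. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

| Notation | Meaning |
|---|---|
| $\theta_i,\ a_i,\ s_i$ | Quality, reviewer and score of paper $i$ |
| $\beta_j$ | Miscalibration function of reviewer $j$ |
| $c_j(s)=\beta_j^{-1}(s)$ | Quality implied by score $s$ if it came from reviewer $j$ |
| $R^*_i,\ R_i$ | True and published rank of paper $i$, with rank 1 lowest |
| $q_k=\Phi^{-1}(k/(n+1))$ | Quantile estimate of the quality at rank $k$ |
| $\mathcal E_C,\ \mathcal E_A$ | Errors of the conference and the adversary |

*Table 1: Notation.*

**Papers and reviewers.** There are $n\ge2$ papers and $m\le n$ reviewers. The qualities $\theta_i$ are independent standard normal variables.

**Miscalibration and reviewer scores.** Paper $i$ receives the public score $s_i=\beta_{a_i}(\theta_i)$. The *pool* $(\beta_1,\dots,\beta_m)$ is public. Its members are drawn i.i.d. from a known population, independently of the qualities. We call $c_1(s_i),\dots,c_m(s_i)$ the *candidates* of paper $i$. The true reviewer's candidate equals $\theta_i$.

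Fix $K\ge1$. The attack needs only the first of the following assumptions.

*Assumption 1.* A member of the population has the form $\beta(\theta)=g(\theta)+b$. The possibly random function $g$ is an increasing $K$-Lipschitz bijection of $\mathbb R$. The offset $b$ is independent of $g$ and has a density $f\le K$.

*Assumption 2.* Almost surely, $g$ is continuously differentiable with $g'\ge1/K$, and $|\beta(\theta)-\theta|\le K$ for all $\theta$. The density $f$ is absolutely continuous on $\mathbb R$, with $\int (f')^2/f\le K$.

For example, both hold when $\beta(\theta)=\theta+b$ and $f(b)=\cos^2(\pi b/2)$ on $[-1,1]$.

For additive miscalibration, the model also covers i.i.d. Gaussian review noise. In that case $\theta_i$ denotes quality plus noise, rescaled to unit variance, and $R^*$ is the ranking by posterior mean quality.

**Reviewer assignment.** An assignment rule is *admissible* if $(a_1,\dots,a_n)$ is independent of the pool and qualities, and $\Pr(a_i=a_{i'})\le1/m$ for $i\ne i'$. The uniformly random one-to-one assignment, with $m=n$, is admissible. So is the *independent assignment*, in which the $a_i$ are i.i.d. uniform.

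**Conference's error.** A ranking strategy produces a permutation $R$ from the pool, assignment, scores and private randomness. Its error $\mathcal E_C$ is the expected fraction of pairs that $R$ and $R^*$ order differently.

A strategy is *oblivious* if it uses only the calibrated scores $\theta_1,\dots,\theta_n$ and private randomness. Examples include adding noise, grouping papers into tiers with random order inside each tier, and holding lotteries among near-ties.

**Privacy.** The adversary knows the assignment rule and the strategy, and observes the pool, the scores and $R$. It makes a MAP guess of each $a_i$. Its error $\mathcal E_A$ is the expected fraction of wrong guesses. All expectations include the draw of the pool.

**Goal.** We seek the Pareto frontier

$$V(\kappa)=\inf\{1-\mathcal E_A:\ \mathcal E_C\le\kappa\},$$

where the infimum is over admissible assignment rules and all ranking strategies. We write $V_{\rm obl}(\kappa)$ when only oblivious strategies are allowed.

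## 4 Main Results

We state the frontier first, followed by the attack and the defense that establish it. All proofs are in Appendix A.

### 4.1 Pareto Frontier

**Theorem 4.1.** *Under Assumptions 1 and 2, for all $m\le n$ and $\kappa\in[0,1]$,*

$$V(\kappa)\asymp\frac{1}{1+m\kappa+\min\{m^2\kappa^2,\ m/\sqrt n\}},\qquad V_{\rm obl}(\kappa)\asymp\frac1{1+m\kappa}.$$

*The implied constants depend only on $K$. Both upper bounds are achieved with the independent assignment.*

Table 2 shows the case $m=n$ in terms of $L=n\kappa$. Up to a constant factor, $L$ is the average number of positions by which a paper may be moved.

| Displacement | Best strategy | Best oblivious strategy |
|---|---|---|
| $L\le1$ | $n$ | $n$ |
| $1\le L\le n^{1/4}$ | $n/L^2$ | $n/L$ |
| $n^{1/4}\le L\le n^{1/2}$ | $\sqrt n$ | $n/L$ |
| $n^{1/2}\le L\le n$ | $n/L$ | $n/L$ |

*Table 2: Order of the expected number of papers whose reviewer is named, for $m=n$.*

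The two-paper tradeoff in [1] is linear until it saturates. Here privacy first improves quadratically. It then stays at the same order over a wide range of errors, before improving again.

### 4.2 An Attack on Every Ranking Strategy

The quality at true rank $k$ is $q_k+\delta_k$, where the unknown correction $\delta_k$ is typically of order $n^{-1/2}$. The attack estimates $\delta_k$ at successively finer scales. Its signal is that an interval containing a paper's true quality holds one more candidate than chance would place there.

For a scale $\varepsilon>0$, partition $\mathbb R$ into bins of length $\varepsilon$. For a bin $J$, let $N_J(s)$ count the candidates $c_j(s)$ in $J$. Let $N_J^\circ(s)$ denote a binomial variable with parameters $m-1$ and $\Pr(\beta^{-1}(s)\in J)$. Put

$$\gamma=\frac1{4K\sqrt{\max\{1,m\varepsilon\}}},\qquad \chi_{J,s}(N)=\operatorname{clip}_{[-1,1]}\big(\gamma(N-\mathbb E N_J^\circ(s))\big).$$

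When $y$ is the center of $J$, define

$$H_\varepsilon(s,y)=\chi_{J,s}(N_J(s))-\mathbb E\,\chi_{J,s}(N_J^\circ(s)),$$

and interpolate linearly between centers. Then $|H_\varepsilon|\le2$, and $H_\varepsilon$ is $(4/\varepsilon)$-Lipschitz in $y$. A proposed correction $t$ at rank $k$ is evaluated by

$$T(t)=\frac1{2w+1}\sum_{i:\,|R_i-k|\le w}H_\varepsilon(s_i,q_{R_i}+t),\qquad w=\lceil(n\varepsilon)^{3/2}\rceil.\tag{1}$$

> **Algorithm 1: Listing the possible reviewers**
>
> **Input:** pool, scores, ranking $R$, error bound $\kappa$, and constants $A,B\ge1\ge\lambda>0$.
>
> Set $\varepsilon_*=B(1/n+\kappa+m\kappa^2)$. Against an oblivious strategy, omit $m\kappa^2$. For each rank $k$:
>
> 1. Set $I=[-A/\sqrt n,A/\sqrt n]$ and $\varepsilon=\lambda/\sqrt n$.
> 2. If $m>n^{1/4}$, repeat the following while $\varepsilon\ge\varepsilon_*$. Let $\hat t$ maximize (1) over the multiples of $\varepsilon/4$ within distance $\varepsilon$ of $I$. Set $I=[\hat t-2\varepsilon,\hat t+2\varepsilon]$, and halve $\varepsilon$.
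> 3. For the paper $i$ with $R_i=k$, output the list $\mathcal L_i$ of all $j$ such that $c_j(s_i)-q_k$ is within $B\kappa$ of $I$.
>
> If $n$ is below, or $\kappa$ is above, a constant threshold specified in the proof, list all reviewers instead.

The algorithm runs in polynomial time, given the ability to evaluate the candidates and the population probabilities.

**Theorem 4.2.** *Suppose Assumption 1 holds, $m\le n$, and the assignment rule is admissible. For every $\alpha>0$ there are constants $A,B,\lambda,C$, depending only on $\alpha$ and $K$, with the following property. Against any strategy with $\mathcal E_C\le\kappa$, a uniformly random paper $i$ satisfies*

$$\Pr\big(a_i\in\mathcal L_i\ \text{ and }\ |\mathcal L_i|\le1+C\Gamma\big)\ge1-\alpha,\qquad \Gamma=\frac mn+m\kappa+\min\Big\{m^2\kappa^2,\frac m{\sqrt n}\Big\}.$$

*Against oblivious strategies, the last term of $\Gamma$ can be omitted.*

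When $\kappa=0$, the bound on the list size is constant, even under a one-to-one assignment. If $m/n\to0$ and $m\kappa\to0$, the adversary names the reviewers of a $1-o(1)$ fraction of the papers.

The term $m^2\kappa^2$ arises as follows. For $m\varepsilon\ge1$, the true candidate raises $T$ by about $(m\varepsilon)^{-1/2}$. The conference can typically change $T$ by only about $\kappa/\varepsilon$, because clipping gives $H_\varepsilon$ a deterministic Lipschitz bound. The signal therefore survives down to $\varepsilon\asymp m\kappa^2$, where about $m^2\kappa^2$ candidates remain.

### 4.3 An Order-Optimal Calibration Strategy

Now use the independent assignment. Given the pool and a score $s$, the posterior probability of reviewer $j$ is proportional to

$$\omega_j(s)=\frac{\varphi(c_j(s))}{\beta_j'(c_j(s))}.$$

Let $P_s$ be the resulting discrete distribution on the candidates, and let $F_s$ be its distribution function. For $u\in[0,1]$, let $Q_s(u)$ be the smallest candidate $c$ with $F_s(c)\ge u$.

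The smooth counterpart of $P_s$ is the posterior of an observer who knows the population but not the pool. We call it $\mu_s$. Its density is

$$p_s(y)\propto\varphi(y)\,\mathbb E_g f(s-g(y)),$$

and its distribution function is $G_s$. The strategy passes from $P_s$ to $\mu_s$ by the classical randomized quantile transform, applies a shift, and passes back.

> **Algorithm 2: Calibration under a shifted decoy assignment**
>
> **Input:** pool, assignment, scores, and $\varepsilon\in(0,n^{-1/2}]$.
>
> 1. Draw one secret $\tau\in[-\varepsilon,\varepsilon]$ with density $\rho(t)=\varepsilon^{-1}\cos^2(\pi t/(2\varepsilon))$.
> 2. Independently for each paper, draw $U_i$ uniformly from $(F_{s_i}(\theta_i-),F_{s_i}(\theta_i))$, and set $Y_i=G_{s_i}^{-1}(U_i)$.
> 3. Set $\theta_i'=Q_{s_i}(G_{s_i}(Y_i+\tau))$. The reviewer with this candidate is the paper's decoy.
> 4. Rank the papers by $\theta_i'$, breaking ties by index.

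**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold, $m\le n$, and the independent assignment is used. There is a constant $C=C(K)$ such that:*

1. *Algorithm 2 has $\mathcal E_C\le C\sqrt{\varepsilon/m}$ and $1-\mathcal E_A\le C/(m\varepsilon)$.*
2. *For $\varepsilon\in(0,1]$, ranking by $\theta_i$ plus independent uniform noise on $[-\varepsilon,\varepsilon]$ has $\mathcal E_C\le2\varepsilon$ and $1-\mathcal E_A\le C/(m\varepsilon)$.*

The two strategies have the same privacy bound, but Algorithm 2 has the smaller error bound when $m\varepsilon$ is large.

Part 2 with $\varepsilon=1$ also shows that an adversary who sees only the pool and scores succeeds with probability $O(1/m)$. For $m=n$, publishing the exact ranking therefore raises the expected number of correct guesses from $O(1)$ to $\Theta(n)$.

### 4.4 Several Reviews per Paper

The leak also occurs with several reviews, if the adversary can narrow down the plausible panels, for instance by subject area.

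Let $\beta_j(\theta)=\theta+b_j$, where the offsets are independent and have densities at most $K$. Paper $i$ has a fixed public family of at most $M$ panels, each a set of $d$ reviewers. Its true panel is selected from this family independently of the offsets and qualities. Its mean score is $\theta_i$ plus the panel's mean offset, where $\theta_i$ includes any averaged Gaussian review noise as in Section 3.

**Proposition 4.4.** *In this model, fix $d$ and $K$, and suppose $M=o(n/\log n)$. Suppose each paper's family shares a reviewer with the families of at most $o(n/\log^2n)$ other papers. Given the exact ranking, a polynomial-time attack identifies the entire panel of a $1-o(1)$ expected fraction of the papers.*

For example, this applies with three reviews per paper and shortlists of size $z=\lfloor n^{1/3}/\log n\rfloor$, provided each reviewer is on $O(z)$ shortlists.

## 5 Discussion

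In this model, a ranking reveals much more than its individual ranks suggest, because an adversary can combine evidence across papers. The decoy strategy also works across papers: it makes a large common error, which the ranking does not register.

The results have several limits. The frontier is determined only up to constants. The attack uses real-valued scores and exact knowledge of the miscalibration functions, and we make no claim for coarse rating scales. The defense bounds the average probability of naming a reviewer. It is not a differential privacy guarantee, and it need not hide whether a reviewer is broadly strict or lenient.

Two questions remain open. The first is whether the upper bound holds for one-to-one assignments. There the adversary knows that every reviewer is used exactly once, which can expose a common shift, so a shift that varies along the ranking may be needed. The second is the frontier with several reviews per paper, for which Proposition 4.4 supplies only an attack.

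## Appendix A: Proofs

We use two standard inequalities. The Diaconis–Graham inequality [16] bounds $\sum_i|R_i-R_i^*|$ by twice the number of misordered pairs. Hence $\mathcal E_C\le\kappa$ implies

$$\mathbb E\sum_i|R_i-R^*_i|\le n^2\kappa.\tag{2}$$

The Efron–Stein inequality [17, Theorem 3.1] states that a square-integrable function $S$ of independent variables satisfies $\operatorname{Var}S\le\frac12\sum_j\mathbb E(S-S^{(j)})^2$. Here $S^{(j)}$ is obtained by resampling variable $j$.

### A.1 Two Lemmas for the Attack

Fix $\alpha\in(0,1/10)$. In Sections A.1 and A.2, the constants in $\lesssim$ depend only on $\alpha$ and $K$.

Let $\theta_{(1)}<\dots<\theta_{(n)}$ be the sorted qualities, so that $\delta_l=\theta_{(l)}-q_l$. Call a rank $l$ *$p$-inner* if $p\alpha n\le l\le(1-p\alpha)n$. Let $\mathcal O$ be the event that $\Phi(\theta_{(l)})\in[\alpha/2,1-\alpha/2]$ for every 1-inner $l$.

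**Lemma A.1.** *We have $\Pr(\mathcal O)\to1$ as $n\to\infty$, and the following bounds hold.*

*(a) For 1-inner ranks $l,l'$,*

$$\mathbb E[|\delta_l|\mathbf 1_{\mathcal O}]\lesssim n^{-1/2},\qquad \mathbb E[|\delta_l-\delta_{l'}|\mathbf 1_{\mathcal O}]\lesssim\sqrt{|l-l'|}/n.$$

*(b) If $\mathcal E_C\le\kappa\le\alpha^2$ and $0<v\le1$, then*

$$\frac1n\sum_{l\text{ 2-inner}}\Pr\big(\mathcal O,\ |\theta_{R^{-1}(l)}-\theta_{(l)}|>v\big)\lesssim\sqrt{\kappa/v}.$$

*Proof.* The variables $\Phi(\theta_{(l)})$ are uniform order statistics, so they and their differences have beta distributions. Thus $\Delta_l=\Phi(\theta_{(l)})-l/(n+1)$ satisfies

$$\mathbb E\Delta_l^2\le1/n,\qquad \mathbb E(\Delta_l-\Delta_{l'})^2\le|l-l'|/n^2.$$

Chebyshev's inequality at the two extreme 1-inner ranks gives $\Pr(\mathcal O)\to1$.

The first two derivatives of $\Phi^{-1}$ are bounded on $[\alpha/2,1-\alpha/2]$, and

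$$\delta_l=\Delta_l\int_0^1(\Phi^{-1})'\Big(\frac l{n+1}+u\Delta_l\Big)\,du.$$

On $\mathcal O$ we therefore have $|\delta_l|\lesssim|\Delta_l|$ and

$$|\delta_l-\delta_{l'}|\lesssim|\Delta_l-\Delta_{l'}|+|\Delta_{l'}|\,|l-l'|/n.$$

Taking expectations proves (a).

For (b), let $h=\lfloor n\sqrt{\kappa v}\rfloor\le\alpha n$. By (2), the expected fraction of papers displaced by more than $h$ positions is at most $n\kappa/(h+1)\le\sqrt{\kappa/v}$. If the paper at published rank $l$ is not among them, its quality differs from $\theta_{(l)}$ by at most $\theta_{(l+h)}-\theta_{(l-h)}$. On $\mathcal O$, this difference has expectation $\lesssim h/n\le\sqrt{\kappa v}$. Markov's inequality completes the proof. ∎

**Lemma A.2.** *Condition on the qualities, and take expectations over the pool and assignment.*

*(a) For fixed $i$ and $y$, the mean of $H_\varepsilon(s_i,y)$ lies in $[0,\gamma]$. It is at least $\gamma/8$ if $|y-\theta_i|\le\varepsilon/4$, and it is zero if $|y-\theta_i|\ge3\varepsilon/2$.*

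*(b) For a fixed set of $W$ papers and fixed numbers $y_i$, the average $S=W^{-1}\sum_iH_\varepsilon(s_i,y_i)$ satisfies*

$$\operatorname{Var}S\lesssim 1/W+1/m+\varepsilon.$$

*Proof.* For an interval $J$, the event $\beta^{-1}(s)\in J$ means that $b\in s-g(J)$. Assumption 1 therefore gives

$$\Pr(\beta^{-1}(s)\in J)\le K^2|J|.\tag{3}$$

(a) Condition further on $a_i$ and $\beta_{a_i}$, which fixes $s=s_i$. Then $N_J(s)$ has the distribution of $N_J^\circ(s)+\mathbf 1\{\theta_i\in J\}$. Every bin that does not contain $\theta_i$ thus contributes mean zero.

For the bin containing $\theta_i$, the mean at its center is $\mathbb E[\chi(N^\circ+1)-\chi(N^\circ)]$, with subscripts omitted. This increment always lies in $[0,\gamma]$, and equals $\gamma$ when $|N^\circ-\mathbb EN^\circ|\le1/\gamma-1$. By (3), $\operatorname{Var}N^\circ\le K^2m\varepsilon$, while $1/\gamma-1\ge3K\sqrt{m\varepsilon}$. By Chebyshev's inequality, the mean at the center lies in $[\gamma/2,\gamma]$.

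The center is within $\varepsilon/2$ of $\theta_i$. Its interpolation weight at $y$ is therefore at least $1/4$ when $|y-\theta_i|\le\varepsilon/4$, and zero when $|y-\theta_i|\ge3\varepsilon/2$.

(b) The pool is i.i.d., so the conditional mean of $S$ does not depend on the assignment. It suffices to bound the expected conditional variance. Fix the assignment, let $n_j$ be the number of the $W$ papers assigned to reviewer $j$, and put $\zeta=W^{-2}\sum_jn_j^2$.

Resample $\beta_j$. Each paper reviewed by $j$ changes its term by at most 4. Every other paper keeps its score, and its term changes by at most $\gamma(X_{ij}+X_{ij}')$. Here

$$X_{ij}=\mathbf 1\{|c_j(s_i)-y_i|\le3\varepsilon/2\},$$

and $X'_{ij}$ is the same indicator after resampling.

Given $\beta_j$, the event $X_{ij}=1$ confines $s_i$ to an interval of length at most $3K\varepsilon$. When $a_i\neq j$, the independent offset of reviewer $a_i$ makes its probability at most $3K^2\varepsilon$. These events are conditionally independent for papers with distinct reviewers. Hence

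$$\mathbb E\Big(\sum_{i:\,a_i\ne j}X_{ij}\Big)^2\lesssim W^2(\varepsilon\zeta+\varepsilon^2).$$

Since $m\gamma^2\varepsilon\le1$, the Efron–Stein inequality gives

$$\operatorname{Var}(S\mid a)\lesssim\zeta+m\gamma^2(\varepsilon\zeta+\varepsilon^2)\lesssim\zeta+\varepsilon.$$

Finally, admissibility gives $\mathbb E\zeta\le1/W+1/m$. ∎

### A.2 Proof of Theorem 4.2

It suffices to obtain failure probability at most $10\alpha$. We choose constants in the order $A,\lambda,B,n_0,C$. If $n<n_0$ or $\kappa>\min\{\alpha^2,1/B\}$, listing all reviewers meets the size bound for large $C$. Assume that neither holds.

Draw $k$ uniformly from $\{1,\dots,n\}$, independently of everything else. Then $R^{-1}(k)$ is a uniformly random paper, independent of the data. Let $\mathcal G$ be the event that $\mathcal O$ holds, $k$ is 3-inner, and $|\delta_k|\le A/\sqrt n$. By Lemma A.1, we can choose $A$ so that $\Pr(\mathcal G)\ge1-8\alpha$ for large $n$. All failure probabilities below refer to intersections with $\mathcal G$.

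**Step 1: A reference statistic.** Let $r=R$ in the oblivious case and $r=R^*$ in the general case. In both cases, $(\theta,r,k)$ is independent of the pool and assignment. Define $T^\circ$ by (1) with $r$ in place of $R$.

Every scale used satisfies $1\le n\varepsilon\le\sqrt n$. For large $n$, the window around $k$ therefore consists of $W=2w+1$ ranks, all 2-inner. Call a paper $i$ with $|r_i-k|\le w$ *regular* if

$$|\theta_i-q_{r_i}-\delta_k|\le\varepsilon/8.$$

Call a multiple of $\varepsilon/4$ *relevant* if its distance from $\delta_k$ is at most $3A/\sqrt n$ at the first scale, or at most $9\varepsilon$ at a later scale. A scale is *good* if the following conditions hold.

- (i) At least 99% of the papers in the window are regular.
- (ii) For every relevant $t$, $T^\circ(t)$ is within $\gamma/50$ of its conditional mean given $(\theta,r,k)$.
- (iii) $\sup_t|T(t)-T^\circ(t)|\le\gamma/50$.

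**Step 2: Good scales preserve $\delta_k\in I$.** This inclusion holds initially on $\mathcal G$. Suppose it holds at the start of a good scale. After the first scale, $I$ has length $8\varepsilon$ at that point. In every case, all searched points are relevant.

One searched point $t_0$ is within $\varepsilon/8$ of $\delta_k$. By (i) and Lemma A.2(a), the conditional mean of $T^\circ(t_0)$ is at least $0.99\gamma/8>0.12\gamma$. Thus $T(t_0)>0.08\gamma$.

If a searched point has $|t-\delta_k|>2\varepsilon$, every regular paper contributes mean zero. The conditional mean of $T^\circ(t)$ is then at most $0.01\gamma$, so $T(t)\le0.05\gamma$. Consequently $|\hat t-\delta_k|\le2\varepsilon$.

**Step 3: All scales are likely to be good.** For (i), write

$$\theta_i-q_{r_i}-\delta_k=(\theta_i-\theta_{(r_i)})+(\delta_{r_i}-\delta_k).$$

The first term vanishes when $r=R^*$. Otherwise, apply Lemma A.1(b) with $v=\varepsilon/16$, noting that each rank belongs to at most $W$ windows. Apply Lemma A.1(a) to the second term. The expected fraction of irregular papers, and hence the probability that (i) fails, is

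$$\lesssim\sqrt{\kappa/\varepsilon}+\frac{\sqrt w}{n\varepsilon}\lesssim\sqrt{\kappa/\varepsilon}+(n\varepsilon)^{-1/4}.\tag{4}$$

For (ii), Lemma A.2(b) and Chebyshev's inequality bound the failure probability at each relevant point by

$$\lesssim\max\{1,m\varepsilon\}\Big(\frac1W+\frac1m+\varepsilon\Big)\lesssim(n\varepsilon)^{-1/2}+n\varepsilon^2.\tag{5}$$

Here we used $\max\{1,m\varepsilon\}\le n\varepsilon$ and $\max\{1/m,\varepsilon\}\le n^{-1/4}\le(n\varepsilon)^{-1/2}$. There are $\lesssim1/\lambda$ relevant points at the first scale and at most 73 at each later scale.

Condition (iii) is automatic in the oblivious case. In the general case, let $d_i=|R_i-r_i|$. Paper $i$ contributes to $\sup_t|T-T^\circ|$ in two ways.

- For at most $2d_i$ values of $k$, it belongs to exactly one of the two windows and contributes at most $2/W$.
- For at most $W$ values of $k$, it belongs to both. If $k$ is 3-inner, it then contributes at most $4|q_{R_i}-q_{r_i}|/(\varepsilon W)\lesssim d_i/(n\varepsilon W)$.

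Since $W\ge n\varepsilon$, summing over $i$, averaging over $k$ and using (2) gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\sup_t|T(t)-T^\circ(t)|\big]\lesssim\kappa/\varepsilon.$$

This bound allows arbitrary dependence of $R$ on the data. By Markov's inequality, (iii) fails with probability

$$\lesssim\frac{\kappa}{\gamma\varepsilon}\lesssim\frac\kappa\varepsilon+\sqrt{\frac{m\kappa^2}{\varepsilon}}.\tag{6}$$

The bounds (4)–(6) form geometric series over the scales between $\varepsilon_*$ and $\lambda/\sqrt n$. Including the extra points at the first scale, their total is

$$\lesssim B^{-1/4}+\lambda+\lambda^{-3/2}n^{-1/4}.$$

Choose $\lambda$ small, and then $B$ and $n_0$ large, so that the total is at most $\alpha$.

**Step 4: The list.** Let $i=R^{-1}(k)$. By Lemma A.1(b), increasing $B$ ensures that $|\theta_i-\theta_{(k)}|\le B\kappa$ except with probability $\alpha/2$. When $\kappa=0$, this holds almost surely. If also $\delta_k\in I$, then $a_i\in\mathcal L_i$, and every listed candidate is within $|I|+2B\kappa$ of $\theta_i$.

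The final length $|I|$ is deterministic. Let $Z$ count the reviewers other than $a_i$ whose candidates are this close to $\theta_i$. By (3),

$$\mathbb EZ\le2K^2m(|I|+2B\kappa).$$

There are three cases.

- If any refinement occurred, then $|I|\le8\varepsilon_*$ and $\varepsilon_*\le n^{-1/2}$.
- If $\varepsilon_*>\lambda/\sqrt n$, then $|I|\le(2A/\lambda)\min\{\varepsilon_*,n^{-1/2}\}$.
- If $m\le n^{1/4}$, then $m|I|\le2An^{-1/4}$.

In each case, $\mathbb EZ\le C'(\Gamma+n^{-1/4})$, where $C'$ depends only on $K,A,\lambda,B$. Since $Z$ is an integer,

$$\Pr(Z>C\Gamma)\le\frac{\mathbb EZ}{\max\{1,C\Gamma\}}\le\frac{C'}C+C'n^{-1/4}\le\frac\alpha2$$

for large $n_0$ and $C$. The total failure probability is at most $10\alpha$. ∎

### A.3 Proof of Theorem 4.3

Constants now depend only on $K$. We write $\Lambda(s)$ for a bound of the form $Ce^{C|s|}$, where $C$ may change between occurrences.

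**Step 1: The two posteriors.** Every candidate lies in $[s-K,s+K]$, and $1/K\le\beta_j'\le K$. Therefore

$$\varphi(s)/\Lambda(s)\le\omega_j(s)\le\Lambda(s)\varphi(s).\tag{7}$$

Given the pool, a score has density $m^{-1}\sum_j\omega_j(s)\le\Lambda(s)\varphi(s)$. In particular, any factor $\Lambda(s_i)$ has bounded expectation, uniformly over pools. The candidates are almost surely distinct, and each has $P_s$-mass at most $\Lambda(s)/m$.

For fixed $s$, the substitution $b=s-g(y)$ gives

$$\mathbb E\big[\omega_1(s)\mathbf 1\{c_1(s)\in J\}\big]=\int_J\varphi(y)\,\mathbb E_gf(s-g(y))\,dy=\mu_s(J)\,\mathbb E\omega_1(s).$$

Thus $\mu_s$ is also supported on $[s-K,s+K]$. Moreover,

$$P_s(J)-\mu_s(J)=\frac{\sum_j\omega_j(s)\big(\mathbf 1\{c_j(s)\in J\}-\mu_s(J)\big)}{\sum_j\omega_j(s)}.$$

The terms in the numerator are independent and centered. By (7), each has second moment at most $\Lambda(s)\varphi(s)^2\mu_s(J)$. Bounding the denominator by (7) as well, we obtain

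$$\mathbb E_{\rm pool}\big(P_s(J)-\mu_s(J)\big)^2\le\Lambda(s)\,\mu_s(J)/m.\tag{8}$$

Next let $\bar f(y)=\mathbb E_gf(s-g(y))$. This function is absolutely continuous, and Cauchy–Schwarz gives

$$\frac{\bar f'(y)^2}{\bar f(y)}\le\mathbb E_g\Big[g'(y)^2\,\frac{(f')^2}{f}(s-g(y))\Big].$$

The right side integrates to at most $K^2$. Since $p_s=\varphi\bar f/\mathbb E\omega_1(s)$ is supported on $[s-K,s+K]$, its Fisher information satisfies

$$\int\frac{(p_s')^2}{p_s}\le2\int y^2p_s(y)\,dy+\frac2{\mathbb E\omega_1(s)}\int\varphi\,\frac{(\bar f')^2}{\bar f}\le\Lambda(s).\tag{9}$$

**Step 2: The conference's error.** Put $e_i=\theta_i'-\theta_i-\tau$. Fix the pool, $s_i=s$ and $\tau=t$, and drop the subscripts $s$ and $i$. The variable $U$ is uniform on $(0,1)$. Hence $Y$ has law $\mu$, and

$$\theta=Q(G(Y)),\qquad \theta'=Q(G(Y+t)).$$

Both $\theta+t$ and $\theta'$ are nondecreasing functions of $Y$, so their sublevel events are nested. It follows that

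$$\mathbb E|e|=\int\big|\Pr(\theta'\le z)-F(z-t)\big|\,dz.\tag{10}$$

The integrand vanishes unless $|z-s|\le K+1$.

Let $\mu^t$ be the law of $Y+t$, and let $D=F-G$. The set $E_z=\{y:Q(G(y))\le z\}$ is a lower half-line, possibly empty or all of $\mathbb R$, and $\mu(E_z)=F(z)$. Expanding the terms verifies that

$$\Pr(\theta'\le z)-F(z-t)=\Big[(\mu^t-\mu)(E_z)-(\mu^t-\mu)((-\infty,z])\Big]+\Big[D(z)-D(z-t)\Big].\tag{11}$$

The two half-lines in the first bracket differ by an interval $J$ with $\mu(J)=|D(z)|$. By (9),

$$\eta:=\big\|\sqrt{p(\cdot-t)}-\sqrt p\big\|_2\le|t|\,\big\|(\sqrt p)'\big\|_2\le\Lambda(s)\varepsilon.$$

Cauchy–Schwarz gives $|\mu^t(J)-\mu(J)|\le2\eta\sqrt{\mu(J)}+\eta^2$.

Now average over the unconditioned pool, keeping $s$ and $t$ fixed. By (8), $\mathbb E\sqrt{|D(z)|}\le\Lambda(s)m^{-1/4}$. The first bracket of (11) therefore contributes at most $\Lambda(s)(\varepsilon m^{-1/4}+\varepsilon^2)$ to (10).

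Also by (8), the second bracket has expected absolute value at most

$$\Lambda(s)\sqrt{|G(z)-G(z-t)|/m}.$$

Since $\int|G(z)-G(z-t)|\,dz=|t|$, Cauchy–Schwarz on $|z-s|\le K+1$ bounds its contribution by $\Lambda(s)\sqrt{\varepsilon/m}$. This also bounds the first contribution, because $\varepsilon\le n^{-1/2}\le m^{-1/2}$.

The density of the score given any pool is at most $\Lambda(s)\varphi(s)$. Integrating against this bound, and then over $\tau$, yields

$$\mathbb E|e_i|\lesssim\sqrt{\varepsilon/m}.$$

Papers $i$ and $l$ can be misordered only if $|\theta_i-\theta_l|\le2\max\{|e_i|,|e_l|\}$. The quality $\theta_l$ is independent of $(\theta_i,e_i)$ and has density below $1/2$. So $\Pr(|\theta_i-\theta_l|\le2|e_i|)\le2\mathbb E|e_i|$, and the same holds with $i$ and $l$ exchanged. Therefore

$$\mathcal E_C\le4\,\mathbb E|e_1|,\tag{12}$$

which proves the error bound in part 1.

**Step 3: The adversary's success.** Give the adversary all the values $Z_l=Y_l+\tau$. Together with the pool and scores they determine $R$, so this can only help it.

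Fix a paper $i$. Given the pool, the pairs $(s_l,Y_l)$ are independent of one another and of $\tau$, and $Y_l$ has conditional density $p_{s_l}$. The posterior density of $\tau$ given the pool and $(s_l,Z_l)_{l\ne i}$ is therefore

$$\nu(t)\propto\rho(t)\prod_{l\ne i}p_{s_l}(Z_l-t).$$

We bound its maximum using the Fisher information calculation behind the van Trees inequality [18]. The density $\nu$ is absolutely continuous and compactly supported, so $\|\nu\|_\infty\le\int|\nu'|$. This integral is the posterior expectation of the absolute value of

$$\frac{\nu'}\nu(\tau)=\frac{\rho'}\rho(\tau)-\sum_{l\ne i}\frac{p_{s_l}'}{p_{s_l}}(Y_l).$$

Given only the pool, the terms on the right are independent and centered. The first has variance $\pi^2/\varepsilon^2$. Each of the others has bounded variance by (9). Thus, uniformly over pools,

$$\mathbb E\big[\|\nu\|_\infty\mid\text{pool}\big]\lesssim\sqrt{\varepsilon^{-2}+n}\lesssim1/\varepsilon.\tag{13}$$

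Condition on the observations defining $\nu$ and on $s_i=s$. Then $(Y_i,\tau)$ has density $p_s(y)\nu(t)$. The true reviewer is $j$ exactly when $Y_i$ belongs to

$$S_j=\{y:Q_s(G_s(y))=c_j(s)\}.$$

This set has $\mu_s$-mass $P_s(\{c_j(s)\})\le\Lambda(s)/m$. Any guess $\hat\jmath(Z_i)$ is therefore correct with probability

$$\int_{|z-s|\le K+1}\int_{S_{\hat\jmath(z)}}p_s(y)\,\nu(z-y)\,dy\,dz\le\|\nu\|_\infty\frac{\Lambda(s)}m.$$

Given the pool, $s_i$ is independent of $\nu$. Taking expectations and using (13) gives $1-\mathcal E_A\lesssim1/(m\varepsilon)$, which completes part 1.

**Step 4: Independent noise.** The proof of (12) applies with $e_i$ equal to the added noise, and gives $\mathcal E_C\le2\varepsilon$.

Reveal all the noisy values to the adversary. Given the pool, different papers are independent, so only paper $i$'s score $s$ and noisy value $z$ carry information about $a_i$. Given $s$, the joint density of $z$ and any particular reviewer is at most $\Lambda(s)/(2m\varepsilon)$. It vanishes unless $|z-s|\le K+1$. Integrating over $z$ and $s$ proves part 2. ∎

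### A.4 Proof of Theorem 4.1

For the lower bounds, apply Theorem 4.2 with $\alpha=1/2$ and guess uniformly from each list. This succeeds with probability at least $1/(2+2C\Gamma)$, and the MAP guess does at least as well. Since $m/n\le1$, both lower bounds follow.

The upper bounds are trivial for $\kappa=0$, so let $\kappa>0$. Part 2 of Theorem 4.3 with $\varepsilon=\kappa/2$ gives

$$V(\kappa)\le V_{\rm obl}(\kappa)\lesssim\min\{1,1/(m\kappa)\}.$$

With $C$ from Theorem 4.3, part 1 with $\varepsilon=\min\{m\kappa^2/C^2,n^{-1/2}\}$ has error at most $\kappa$. It gives

$$V(\kappa)\lesssim\frac1{\min\{m^2\kappa^2,\ m/\sqrt n\}}.$$

The best of these bounds is within a constant factor of the claimed expression. ∎

### A.5 Proof of Proposition 4.4

Define a panel's candidate to be the paper's mean score minus that panel's mean offset. The true panel's candidate is $\theta_i$. A wrong panel contains a reviewer outside the true panel. Given the qualities and assignment, its candidate therefore has density at most $dK$.

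Set $\varepsilon=\sqrt{\log n/(nM)}$ and $w=\lceil\log n\rceil$, so that $M\varepsilon\to0$ and $w/(n\varepsilon)\to0$. For a rank $k$, consider the papers at ranks $l=k,\dots,k+w-1$. A multiple $t$ of $\varepsilon/2$ in $[-1,1]$ *passes* if each of these papers has a candidate within $\varepsilon$ of $q_l+t$. The attack picks a passing $t$. For the paper at rank $k$, it outputs the panel whose candidate is closest to $q_k+t$.

Take $k$ uniformly at random. Apply Lemma A.1(a) to $\delta_k$ and to consecutive ranks, with $\alpha$ arbitrarily small. With probability $1-o(1)$, we have $|\delta_k|\le1/2$ and $|\delta_l-\delta_k|\le\varepsilon/2$ throughout the window. The papers in the window form a uniformly random set. By the overlap assumption, their families involve disjoint sets of reviewers with probability $1-o(1)$.

Condition on $k$, the qualities and the assignment, and suppose these events hold. The grid point nearest to $\delta_k$ passes. A point with $|t-\delta_k|>2\varepsilon$ passes only if all $w$ papers have a wrong candidate in the required interval. By disjointness, this has probability at most $(2dKM\varepsilon)^w\le n^{-2}$ for large $n$. There are $O(n)$ grid points, so with probability $1-o(1)$ no such point passes.

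The selected candidate is then within $4\varepsilon$ of the paper's quality. The probability that any wrong panel has a candidate this close is at most $8dKM\varepsilon=o(1)$. ∎
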